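# On stochastic systems that share their optimal feedback for every weight matrix

Claude

*Autonomous unpublished manuscript*

Keywords: Stochastic Riccati equations, multiplicative noise, inverse optimal control, completely positive operators, normal forms

## 1 Introduction

The linear-quadratic problem for a system with multiplicative white noise leads to a rational matrix equation that goes back to Wonham [Won68]. Damm and Hinrichsen [DH00] fix the system and study the largest solution of this equation as a function of the weight matrix $M$. They show that it is monotone, concave and, where it is stabilizing, analytic. We ask how much of the system is retained by the resulting optimal gain $F_+(M)$. When do two systems have the same optimal gain for all $M$, and how many noise sources are needed to produce a given function $F_+$?

For $n$ states and $m$ inputs, reproducing the second moment dynamics takes in general a number of Wiener processes of order $n(n+m)$. Our main result is that *every mean-square stabilizable system, real or complex, has the same optimal gains as a system with at most $nm$ Wiener processes*. The two systems also have the same stabilizing feedbacks and, if they are stable, the same $H^\infty$-type norms. Almost every complex system needs all $nm$ processes, and almost every real one needs more than $nm/4-1$.

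For complex systems and weights we also obtain a normal form, and we show that the recovery of a system from its gains breaks down near $nm$. With more than $nm$ independent noise terms, $F_+$ never determines the second moment dynamics up to the time scale. With a controllable drift and at most $nm-2$ generic, sufficiently weak noise terms, it does.

The classical inverse problem [Kal64] fixes the system and seeks the weight, whereas we vary the weight and seek the system. Noise models with identical second moment dynamics are studied in [XGH22]; our equivalence is coarser and allows these dynamics to change. Transformations that preserve optimal policies are known for Markov decision processes [Ser79], and a passage from continuous to discrete time for a given stochastic Riccati equation is found in [GL22]. The idea closest to ours comes from stochastic realization with additive noise, where an extremal solution of a linear matrix inequality yields a model with few noise inputs (see [LP15]). We apply it to the Choi matrix [Cho75] of the system, using $n$ copies of the system and a weight of rank one.

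Sec. 2 fixes the notation and collects known facts. In Sec. 3 we characterize the systems with the same gains. Sec. 4 contains the reduction of the noise and the normal form, and Sec. 5 treats the recovery of the system.

## 2 System operators

Let $\mathbb K=\mathbb R$ or $\mathbb K=\mathbb C$, let $n,m\ge1$ and $k=n+m$. By $\mathcal H^n$ we denote the real space of Hermitian matrices in $\mathbb K^{n\times n}$. We consider Itô equations

$$dx=(Ax+Bu)\,dt+\sum_{i=1}^N(A_0^ix+B_0^iu)\,dw_i \tag{1}$$

with $x\in\mathbb K^n$, $u\in\mathbb K^m$ and independent real Wiener processes $w_i$. With $E=[I,0]$, $G=[A,B]$ and $G_i=[A_0^i,B_0^i]$ in $\mathbb K^{n\times k}$, the *system operator* is

$$\mathcal T(X)=G^*XE+E^*XG+\sum_{i=1}^NG_i^*XG_i,\qquad X\in\mathbb K^{n\times n}. \tag{2}$$

For a weight $M\in\mathcal H^k$, the Riccati operator of [DH00] is the Schur complement of $\mathcal T(X)+M$ with respect to its lower right $m\times m$ block. All our questions depend on (1) only through $\mathcal T$, so we also speak of the system $\mathcal T$. A change of the time scale multiplies $\mathcal T$ by a positive number.

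If $A=-\frac12I$ and $B=0$, then $\mathcal T(X)=\sum G_i^*XG_i-E^*XE$ is also the operator of a discrete-time system. In this case we say that $\mathcal T$ is *of discrete type*.

### 2.1 Stabilization and the largest solution

For $F\in\mathbb K^{m\times n}$ put

$$J_F=\begin{bmatrix}I\\F\end{bmatrix},\qquad L_F=[-F,I],\qquad \mathcal T_F:\mathcal H^n\to\mathcal H^n,\quad \mathcal T_F(X)=J_F^*\mathcal T(X)J_F .$$

Let $\mathcal S$ be the set of all $F$ for which $u=Fx$ makes (1) mean-square stable. The system is *stabilizable* if $\mathcal S\neq\emptyset$.

**Theorem 1** ([DH00], Theorems 2, 12, 17, 22 and Sec. 3.3)

*(i) The spectral abscissa $\beta$ of $\mathcal T_F$ is an eigenvalue with a nonnegative definite eigenvector. We have $F\in\mathcal S$ if and only if $\beta<0$, and then $-\mathcal T_F^{-1}$ is a positive operator.*

*(ii) Let the system be stabilizable and $M>0$. There is exactly one pair $(X,F)\in\mathcal H^n\times\mathcal S$ with*

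$$(\mathcal T(X)+M)J_F=0. \tag{3}$$

*It consists of the stabilizing solution $X_+(M)>0$ of the Riccati equation and the optimal gain $F_+(M)$. Both depend analytically on $M$, and $\mathcal T(X_+(M))+M$ is nonnegative definite of rank $m$.*

To obtain this form of (ii), note that (3) with $F\in\mathcal S$ forces $X>0$. Hence the lower right block of $\mathcal T(X)+M$ is positive definite, and (3) is the Riccati equation together with the formula for the gain.

From (i) we read off that

$$F\in\mathcal S\iff\text{no nonzero }X\ge0\text{ satisfies }\mathcal T_F(X)\ge0. \tag{4}$$

In particular, for a stabilizable system, $\mathcal T$ is injective on $\mathcal H^n$ and no nonzero $X\ge0$ satisfies $\mathcal T(X)\ge0$. We shall also need singular weights.

**Lemma 2** *Let the system be stabilizable and $M\ge0$. Then $X_+(M):=\lim_{\varepsilon\downarrow0}X_+(M+\varepsilon I)$ exists and is the largest solution of $\mathcal T(X)+M\ge0$. Moreover $X_+(M)\ge0$ and $\operatorname{rank}(\mathcal T(X_+(M))+M)\le m$.*

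**Proof:** If $M>0$ and $F=F_+(M)$, then every solution $X$ satisfies $\mathcal T_F(X-X_+(M))\ge0$, whence $X\le X_+(M)$. For $M\ge0$ it follows that $X_+(M+\varepsilon I)$ decreases as $\varepsilon\downarrow0$ and dominates every solution for $M$, including $X=0$. The inequality and the rank bound pass to the limit. □

### 2.2 Choi matrices

Let $\Phi:\mathbb K^{n\times n}\to\mathbb K^{p\times p}$ be linear. We write $\Phi^{(n)}$ for the operator $[X_{ij}]\mapsto[\Phi(X_{ij})]$ on $n\times n$ block matrices. With $\omega=\sum_i e_i\otimes e_i$, the *Choi matrix* of $\Phi$ is

$$C(\Phi)=\Phi^{(n)}(\omega\omega^*)=[\Phi(e_ie_j^*)].$$

The map $\Phi\mapsto C(\Phi)$ is bijective, and $C(\Psi\Phi)=\Psi^{(n)}(C(\Phi))$.

For $H\in\mathbb K^{n\times p}$ put $\hat H=(I\otimes H^*)\omega$. Then $H\mapsto\hat H$ is a conjugate linear bijection, and $X\mapsto H_1^*XH_2$ has the Choi matrix $\hat H_1\hat H_2^*$. Thus $C(\Phi)\ge0$ if and only if $\Phi$ is *completely positive*, that is, a sum of operators $X\mapsto H^*XH$ [Cho75]. For $\mathbb K=\mathbb C$ we identify a real linear operator on $\mathcal H^n$ with its complex linear extension.

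The next lemma is a version of the Lindblad form [Lin76].

**Lemma 3** *Let $C(\Phi)$ be Hermitian and $0\ne H\in\mathbb K^{n\times p}$. There are matrices $K,K_1,\dots,K_N$ with*

$$\Phi(X)=K^*XH+H^*XK+\sum_{i=1}^NK_i^*XK_i$$

*if and only if the compression of $C(\Phi)$ to $\hat H^\perp$ is nonnegative definite of rank at most $N$.*

**Proof:** The Hermitian matrices with vanishing compression are exactly the matrices $\hat K\hat H^*+\hat H\hat K^*$. □

For $H=E$ the lemma describes the system operators with $N$ Wiener processes.

After a reordering of coordinates, $\mathcal T^{(n)}$ is itself a system operator. It belongs to $n$ copies of (1) driven by the same noise, so it has $n^2$ states and $nm$ inputs. It is stabilized by $I\otimes F$ for each $F\in\mathcal S$. We write $X_+^{(n)}(M)$ for its largest solutions.

## 3 Equivalent systems

**Definition 4** *Two stabilizable systems $\mathcal T$, $\tilde{\mathcal T}$ with the same $n$ and $m$ are* equivalent *if $F_+(M)=\tilde F_+(M)$ for all $M>0$.*

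By analyticity it suffices that the gains agree on some nonempty open set of positive definite weights.

**Theorem 5** *Two stabilizable systems are equivalent if and only if they have a common stabilizing feedback and $\tilde{\mathcal T}=\mathcal T\Theta$ on $\mathcal H^n$ for some linear bijection $\Theta$ of $\mathcal H^n$. In this case $\tilde{\mathcal S}=\mathcal S$, and $X_+(M)=\Theta(\tilde X_+(M))$ for all $M\ge0$.*

**Proof:** We begin with a description of $\mathcal S$. Given $F\in\mathcal S$, choose $X$ with $\mathcal T_F(X)=-I$. Since $\ker L_F=\operatorname{im}J_F$, the weight $M=-\mathcal T(X)+tL_F^*L_F$ is positive definite for large $t$, and it satisfies (3). Hence

$$\mathcal S=\{F_+(M)\mid M>0\}, \tag{5}$$

and $\mathcal S$ is connected. By Theorem 1(i), $\mathcal S$ is open and $\mathcal T_F$ is singular on its boundary. So $\mathcal S$ is a connected component of $\{F\mid\mathcal T_F\text{ invertible}\}$.

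If $\tilde{\mathcal T}=\mathcal T\Theta$, the latter set is the same for both systems. A common stabilizing feedback therefore gives $\tilde{\mathcal S}=\mathcal S$. Now $(Y,F)$ solves (3) for $\tilde{\mathcal T}$ if and only if $(\Theta(Y),F)$ solves it for $\mathcal T$. This proves equivalence and the formula for $X_+$, which extends to $M\ge0$ by Lemma 2.

For the converse we show that the function $F_+$ determines the space $\mathcal V=\mathcal T(\mathcal H^n)$. By (5) it determines $\mathcal S$. For $F\in\mathcal S$ consider the linear space

$$\mathcal V_F=\{H\in\mathcal H^k\mid(\mathcal T(X)+H)J_F=0\text{ for some }X\in\mathcal H^n\}.$$

Its positive definite elements are the weights with $F_+(M)=F$. Such weights exist, so they span $\mathcal V_F$. It remains to prove $\mathcal V=\bigcap_{F\in\mathcal S}\mathcal V_F$, where the inclusion $\subset$ is clear.

Let $H$ lie in the intersection. The matrix $X$ that belongs to $H$ and $F$ is $X_F=-\mathcal T_F^{-1}(J_F^*HJ_F)$, a smooth function of $F$. We differentiate the identity $J_F^*(\mathcal T(X_F)+H)J_F=0$. The terms containing $dJ_F$ vanish, which leaves $\mathcal T_F(dX_F)=0$. Thus $X_F$ is a constant $X$ on $\mathcal S$. As $\mathcal S$ is open, the images of the matrices $J_F$ span $\mathbb K^k$, and so $H=-\mathcal T(X)\in\mathcal V$.

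Equivalent systems therefore have the same $\mathcal S$ and the same $\mathcal V$. Both operators are injective on $\mathcal H^n$, so $\Theta=\mathcal T^{-1}\tilde{\mathcal T}$ is the required bijection. □

**Remark 6** (i) The identity $\tilde{\mathcal T}(Y)+M=\mathcal T(\Theta(Y))+M$ holds for indefinite $M$ as well. Thus $\Theta$ matches the solutions of the two Riccati equations and preserves their gains. Equivalent systems have stabilizing solutions for the same weights.

(ii) Let $0\in\mathcal S$, and let $\boldsymbol L$ be the input/output operator for an output $z=Cx+Du$. Put $M_\gamma=\operatorname{diag}(0,\gamma^2I)-[C,D]^*[C,D]$. By the bounded real lemma ([HP98]; [DH00], Theorem 6), $\|\boldsymbol L\|<\gamma$ if and only if $\mathcal T(X)+M_\gamma>0$ has a solution $X<0$. The sign of $X$ is automatic, because $\mathcal T_0(X)>0$. So equivalent stable systems have the same $\|\boldsymbol L\|$ for every output.

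**Example 7** Let $\mathbb K=\mathbb R$, and let $\mathcal T$ be the double integrator $\dot x_1=x_2$, $\dot x_2=u$. The system

$$dx_1=\left(x_2-\tfrac{\sigma^2}2x_1\right)dt+\sigma x_1\,dw,\qquad dx_2=\left(u-\tfrac{\sigma^2}2x_2\right)dt-\sigma x_2\,dw$$

has the operator $\mathcal T\Theta_\sigma$ on $\mathcal H^2$, where $\Theta_\sigma(Y)=Y-2\sigma^2Y_{12}e_1e_1^*$. For $F\in\mathcal S$ the operator $\mathcal T_F\Theta_\sigma$ is invertible for every $\sigma$, so its spectral abscissa stays negative as $\sigma$ varies. Hence all these systems have the optimal gains of the double integrator, however strong the noise.

## 4 Reduction of the noise

### 4.1 The bound $nm$

Call a positive operator $\Theta$ *faithful* if it annihilates no nonzero $Y\ge0$.

**Lemma 8** *Let $\mathcal T$ be stabilizable and let $\Theta$ be positive and faithful. If $\mathcal T\Theta$ is a system operator, then it is stabilizable and equivalent to $\mathcal T$.*

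**Proof:** By (4), every $F\in\mathcal S$ stabilizes $\mathcal T\Theta$. In particular $\mathcal T_F\Theta$ is invertible. So $\Theta$ is bijective, and Theorem 5 applies. □

We look for $\Theta$ through its Choi matrix, which will be the largest solution of a Riccati inequality for $\mathcal T^{(n)}$.

**Theorem 9** *Every stabilizable system over $\mathbb R$ or $\mathbb C$ is equivalent to a system with at most $nm$ Wiener processes. If all $B_0^i$ vanish, the same holds for the new system.*

**Proof:** For small $h>0$ put $E_h=E-hG\neq0$ and $M_h=h^{-1}\hat E_h\hat E_h^*$. The operator

$$\mathcal T(X)+h^{-1}E_h^*XE_h=h^{-1}E^*XE+hG^*XG+\sum_{i=1}^NG_i^*XG_i$$

is completely positive. In terms of Choi matrices this says $\mathcal T^{(n)}(\omega\omega^*)+M_h\ge0$. Define $\Theta_h$ by

$$C(\Theta_h)=X_+^{(n)}(M_h). \tag{6}$$

We apply Lemma 2 to $\mathcal T^{(n)}$. It shows that $C(\Theta_h)\ge\omega\omega^*$, and that $C(\mathcal T\Theta_h)+M_h$ is nonnegative definite of rank at most $nm$. Thus $\Theta_h-\operatorname{id}$ is completely positive, and for suitable $K_{i,h}$

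$$\mathcal T\Theta_h(Y)=\sum_{i=1}^{nm}K_{i,h}^*YK_{i,h}-h^{-1}E_h^*YE_h. \tag{7}$$

To return from $E_h$ to $E$, we normalize and let $h\to0$. Write $\operatorname{trace}\Theta_h(Y)=\operatorname{trace}(W_hY)$. Then $W_h\ge I$, and we can put

$$S_h=W_h^{-1/2},\qquad\Theta_h'(Y)=\Theta_h(S_hYS_h).$$

The operators $\Theta_h'$ are completely positive and trace preserving, and such operators form a compact set. Along some sequence $h\to0$ we therefore have $\Theta_h'\to\Theta'$ and $S_h/\|S_h\|\to S$. Here $\Theta'$ is completely positive and trace preserving, and $S\neq0$ is Hermitian.

By (7), the compression of $C(\mathcal T\Theta_h')$ to $\widehat{S_hE_h}^{\,\perp}$ is nonnegative definite of rank at most $nm$. These hyperplanes converge to $\widehat{SE}^{\,\perp}$, and both properties pass to the limit. Lemma 3 gives

$$\mathcal T\Theta'(Y)=K^*YSE+E^*SYK+\sum_{i=1}^{nm}K_i^*YK_i. \tag{8}$$

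Suppose that $Sy=0$ for some $y\neq0$. Then $X=\Theta'(yy^*)$ is nonzero and nonnegative definite, and $\mathcal T(X)\ge0$ by (8). This contradicts stabilizability. So $S$ is nonsingular, and

$$\Theta(Y)=\Theta'(S^{-1}YS^{-1}) \tag{9}$$

is completely positive and faithful. By (8), $\mathcal T\Theta$ is the operator of the system with drift $S^{-1}K$ and the $nm$ noise coefficients $S^{-1}K_i$. It is equivalent to $\mathcal T$ by Lemma 8.

Finally, if all $B_0^i$ vanish, then so does the lower right block of $\mathcal T\Theta(I)$. This block is $\sum\tilde B_0^{i*}\tilde B_0^i$. □

### 4.2 Lower bounds

The operators $X\mapsto\operatorname{trace}(WX)P$ with $W,P\ge0$ are completely positive and span the space of linear operators $\mathcal H^n\to\mathcal H^k$. Adding small completely positive operators to $X\mapsto-E^*XE$ yields stable systems. So the stabilizable systems form a set with interior points in this space. The words "almost every" refer to Lebesgue measure on it.

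**Theorem 10** *For $\mathbb K=\mathbb C$, almost every stabilizable system has no equivalent system with fewer than $nm$ Wiener processes. For $\mathbb K=\mathbb R$, almost every stabilizable system has none with $N\le nm/4-1$.*

**Proof:** The map $\mathcal T\mapsto\mathcal T(\mathcal H^n)$ is a submersion from the injective operators onto a Grassmannian of dimension

$$d=\dim\mathcal H^n\,(\dim\mathcal H^k-\dim\mathcal H^n).$$

By Theorem 5 it suffices to show that the injective system operators with the stated number of Wiener processes are mapped to a semialgebraic set of dimension less than $d$.

Let $\mathbb K=\mathbb C$. By Lemma 3, the operators with at most $nm-1$ Wiener processes form a semialgebraic cone of real dimension

$$(2nk-1)+2(nm-1)(nk-1)-(nm-1)^2=n^2(k^2-n^2)=d.$$

The map is constant on rays, so the image has dimension at most $d-1$.

For $\mathbb K=\mathbb R$ we have $d=\frac14n(n+1)m(2n+m+1)$. A system has $(N+1)nk$ coefficients, and this number is less than $d$ if $N+1\le nm/4$. □

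For comparison, suppose that $\mathcal T$ itself is to be kept on $\mathcal H^n$. Then almost every complex system needs $nk-1$ Wiener processes by Lemma 3. Counting coefficients shows that almost every real system needs at least $(n+1)(k+1)/4-1$. For a single input, Theorem 9 thus lowers the number from order $n^2$ to $n$.

### 4.3 A normal form

In this subsection $\mathbb K=\mathbb C$. If $\tilde{\mathcal T}=\mathcal T\Psi$ is equivalent to $\mathcal T$, then Theorem 5 applies to $\mathcal T^{(n)}$ and $\tilde{\mathcal T}^{(n)}=\mathcal T^{(n)}\Psi^{(n)}$. It yields

$$X_+^{(n)}(M)=\Psi^{(n)}\big(\tilde X_+^{(n)}(M)\big)\qquad\text{for all }M\ge0. \tag{10}$$

**Definition 11** *A stabilizable system $\mathcal T$ is* reduced *if for every equivalent system $\tilde{\mathcal T}$ there is a completely positive $\Xi$ with $\mathcal T=\tilde{\mathcal T}\Xi$.*

**Theorem 12** *Let $\mathbb K=\mathbb C$ and consider an equivalence class of stabilizable systems.*

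*(i) If the class contains a system of discrete type, then it contains exactly one operator with $X_+^{(n)}(\hat E\hat E^*)=\omega\omega^*$. This operator is reduced and of discrete type.*

*(ii) Otherwise the class contains exactly one reduced operator, up to a positive factor.*

*In both cases the distinguished operator has a representation (2) with $N\le nm$.*

**Proof:** (i) Let $\mathcal T$ be of discrete type, and define $\Theta$ by $C(\Theta)=X_+^{(n)}(\hat E\hat E^*)$. As in (7), $\Theta-\operatorname{id}$ is completely positive and

$$\mathcal T\Theta(Y)=\sum_{i=1}^{nm}K_i^*YK_i-E^*YE.$$

By Lemma 8 this operator belongs to the class, and by (10) its largest solution for the weight $\hat E\hat E^*$ is $\omega\omega^*$.

For any member $\mathcal T\Psi$ of the class, (10) shows that the corresponding largest solution is $C(\Psi^{-1}\Theta)$. This matrix is nonnegative definite, so $\mathcal T\Theta$ is reduced. It equals $\omega\omega^*$ only if $\Psi=\Theta$, which gives uniqueness.

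(ii) Let $\mathcal T$ and $\mathcal T\Psi$ belong to the class. By (6) and (10), $\Psi^{-1}\Theta_h$ is completely positive. This property survives the normalization, the limit and the substitution (9). So the system constructed in Theorem 9 is reduced.

Now let $\mathcal T_1$ and $\mathcal T_2$ be reduced members. Then $\mathcal T_1=\mathcal T_2\Xi$, where both $\Xi(Y)=\sum S_i^*YS_i$ and $\Xi^{-1}(Y)=\sum R_j^*YR_j$ are completely positive. Since $C(\operatorname{id})$ has rank one, all products $S_iR_j$ are scalar matrices, and one of them is nonzero. Hence the $S_i$ are proportional, and $\Xi(Y)=S^*YS$ with $S$ nonsingular. We have to show that $S$ is scalar.

Suppose it is not. By Lemma 3, $C=C(\mathcal T_1)$ is nonnegative on the two distinct hyperplanes $a^\perp$ and $b^\perp$, where $a=\hat E$ and $b=\widehat{SE}$. Let $U$ be their intersection. If $v\in U$ and $v^*Cv=0$, then $Cv$ is orthogonal to both hyperplanes, so $Cv=0$. Therefore

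$$\min_{v\in U}\,(z+v)^*C(z+v)$$

exists for every $z$, and it is a Hermitian form in the two variables $a^*z$ and $b^*z$. It is nonnegative for $a^*z=0$, so it has at most one negative square. Consequently $C+cc^*\ge0$ for some $c\in\operatorname{span}\{a,b\}$.

Write $c=\widehat{RE}$. Then $Y\mapsto\mathcal T_1(Y)+E^*R^*YRE$ is completely positive. If $R^*y=0$, then $\mathcal T_1(yy^*)\ge0$ and hence $y=0$. So $R$ is nonsingular, and $Y\mapsto\mathcal T_1(R^{-*}YR^{-1})$ is of discrete type. It belongs to the class by Lemma 8, contrary to the assumption. □

**Remark 13** The normal form need not have the fewest Wiener processes in its class. For $m=1$, the operator $\mathcal T(X)=\operatorname{diag}(-X,\operatorname{trace}X)$ is a normal form of type (i) and needs $n$ of them. Let $A_0$ be the shift with $A_0e_j=e_{j+1}$ and $A_0e_n=0$. Then

$$\mathcal T(Y-A_0^*YA_0)=\operatorname{diag}(A_0^*YA_0-Y,\;Y_{11})$$

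is an equivalent system with two Wiener processes.

## 5 Recovering the system

We call a stabilizable system $\mathcal T$ *rigid* if every equivalent system has the operator $c\,\mathcal T$ for some $c>0$. The optimal gains then determine the second moment dynamics up to the time scale.

**Theorem 14** *Let $\mathbb K=\mathbb C$.*

*(i) If $N>nm$ and $E,G_1,\dots,G_N$ are linearly independent, then a stabilizable system (1) is not rigid.*

*(ii) Let $(A,B)$ be controllable and $N\le nm-2$. For all $(G_1,\dots,G_N)$ outside a proper algebraic set there is an $\varepsilon_0>0$ such that the system $\mathcal T_\varepsilon$ with drift $G$ and noise coefficients $\varepsilon G_i$ is stabilizable and rigid for $0<\varepsilon<\varepsilon_0$.*

**Proof:** (i) The compression of $C(\mathcal T)$ to $\hat E^\perp$ has rank $N$. For the system from Theorem 9 this rank is at most $nm$.

(ii) Stabilizability for small $\varepsilon$ follows by continuity. For $n=1$ the operator $\Theta$ of Theorem 5 is a scalar, which is positive because the two systems share a stabilizing feedback. So let $n\ge2$.

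*The generic condition.* We claim that generically $E,G,G_1,\dots,G_N$ are linearly independent and

$$S(\alpha G+\beta E)\notin\operatorname{span}\{E,G,G_1,\dots,G_N\} \tag{11}$$

for all $(\alpha,\beta)\neq0$ and all $S\ne0$ with $\operatorname{trace}S=0$.

First we show that $S(\alpha G+\beta E)=aG+bE$ forces $S$ to be scalar. If $\alpha=0$, this follows from $B\neq0$. If $\alpha=1$, then

$$(S-aI)(G+\beta E)=(b-a\beta)E.$$

If $b\neq a\beta$, the first block makes $S-aI$ nonsingular and the second gives $B=0$, which is impossible. So $b=a\beta$, and $S=aI$ because $G+\beta E$ has full row rank.

The left side of (11) thus defines a morphism from $\mathbb P^{n^2-2}\times\mathbb P^1$ to the projective space $\mathbb P^{nk-3}$ of $\mathbb C^{n\times k}/\operatorname{span}\{E,G\}$. Its image is a variety of dimension at most $n^2-1$. Generic $G_i$ span a projective subspace of dimension $N-1$. This subspace misses the variety, since $(N-1)+(n^2-1)<nk-3$. The claim follows.

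*A controllable subsystem.* Put $\mathbf E=I\otimes E$, $\mathbf G=I\otimes G$, $\mathbf G_i=I\otimes G_i$ and

$$\mathcal Z=\{\hat E,\hat G,\hat G_1,\dots,\hat G_N\}^\perp .$$

These matrices all map $\mathcal Z$ into $\omega^\perp=\{\hat S\mid\operatorname{trace}S=0\}$. Since $(I\otimes H)^*\hat S=\widehat{SH}$, condition (11) says that $\alpha\mathbf G+\beta\mathbf E$ maps $\mathcal Z$ onto $\omega^\perp$ for all $(\alpha,\beta)\neq0$. In suitable coordinates on $\mathcal Z$ we thus have $\mathbf E=[I,0]$ and $\mathbf G=[A',B']$, and $(A',B')$ is controllable by the Hautus test.

For $X\in\mathcal H^{n^2}$ let $X_0$ be its compression to $\omega^\perp$. For $z\in\mathcal Z$ we have

$$z^*\mathcal T_\varepsilon^{(n)}(X)z=2\operatorname{Re}\,(\mathbf Gz)^*X_0\mathbf Ez+\varepsilon^2\sum_{i=1}^N(\mathbf G_iz)^*X_0\mathbf G_iz. \tag{12}$$

For $\varepsilon=0$ this form is nonnegative on $\mathcal Z$ only if $X_0=0$. Indeed, a feedback placing the poles of $(A',B')$ in the open left half-plane gives $X_0\le0$, and one placing them in the open right half-plane gives $X_0\ge0$. By compactness of the unit sphere, the same conclusion holds for all $\varepsilon$ below some $\varepsilon_0>0$.

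*Rigidity.* Let $0<\varepsilon<\varepsilon_0$, let $\mathcal T_\varepsilon\Theta$ be equivalent to $\mathcal T_\varepsilon$, and put $X=C(\Theta)$. By Lemma 3, $\mathcal T_\varepsilon^{(n)}(X)$ is nonnegative on $\hat E^\perp\supset\mathcal Z$. Hence $X_0=0$, so that $X=\omega\xi^*+\xi\omega^*$ for some $\xi$.

The form (12) now vanishes on $\mathcal Z$. Nonnegativity on $\hat E^\perp$ then implies $v^*\mathcal T_\varepsilon^{(n)}(X)z=0$ for all $v\in\hat E^\perp$ and $z\in\mathcal Z$. Choose $v$ orthogonal to $\hat E$ and to all $\hat G_i$, with $v^*\hat G=1$. This gives $\xi^*\mathbf Ez=0$ for all $z\in\mathcal Z$. As $\mathbf E\mathcal Z=\omega^\perp$, we obtain $\xi\in\mathbb C\omega$, that is, $\Theta=c\operatorname{id}$ with $c$ real. The common stabilizing feedback forces $c>0$. □

**Remark 15** Part (ii) does not carry over to real systems tested against real weights only, as Example 7 shows for $n=2$, $m=1$, $N=0$. We have not determined the exact real counterpart of the bound $nm$, nor which complex systems with $N=nm-1$ or $N=nm$ are rigid.

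## References

[Cho75] M.-D. Choi. Completely positive linear maps on complex matrices. *Linear Algebra Appl.*, 10:285–290, 1975.

[DH00] T. Damm and D. Hinrichsen. On the parameter dependence of a class of rational matrix equations occuring in stochastic optimal control. In *Proc. MTNS*, Perpignan, 2000.

[GL22] Z.-C. Guo and X. Liang. Stochastic algebraic Riccati equations are almost as easy as deterministic ones theoretically. arXiv:2207.11220, 2022.

[HP98] D. Hinrichsen and A. J. Pritchard. Stochastic $H^\infty$. *SIAM J. Control Optim.*, 36:1504–1538, 1998.

[Kal64] R. E. Kalman. When is a linear control system optimal? *J. Basic Eng.*, 86:51–60, 1964.

[Lin76] G. Lindblad. On the generators of quantum dynamical semigroups. *Comm. Math. Phys.*, 48:119–130, 1976.

[LP15] A. Lindquist and G. Picci. *Linear Stochastic Systems.* Springer, 2015.

[Ser79] R. F. Serfozo. An equivalence between continuous and discrete time Markov decision processes. *Oper. Res.*, 27:616–620, 1979.

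[Won68] W. M. Wonham. On a matrix Riccati equation of stochastic control. *SIAM J. Control*, 6:681–697, 1968.

[XGH22] Y. Xing, B. Gravell, X. He, K. H. Johansson, and T. H. Summers. Identification of linear systems with multiplicative noise from multiple trajectory data. *Automatica*, 144:110486, 2022.
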